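# Shared Sources in the Uncapacitated Single-Quality Pooling Problem – from Exact Discretization to NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** The pooling problem with one quality, unlimited feeds and unlimited pools is known to be tractable when the network has one pool or one output. We ask whether many pools and many outputs are hard in themselves, or only when arcs are missing. In this model, if every pool and every bypass feed reaches every output, then some optimal solution sets each pool to an input concentration or a product quality limit. It follows that complete networks are solvable in strongly-polynomial time, with no bound on the number of feeds, pools or outputs. If only input-to-pool arcs are missing, the same algorithm is fixed-parameter tractable in the number of pools. If only bypass arcs are missing, the problem is NP-hard, even when each output sees all bypass feeds or none, but the profit lost to pooling admits a fully polynomial approximation scheme. Finally, we show that dropping any one hypothesis of the complete-network result gives an NP-hard problem.

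**Keywords** Standard pooling problem · Complete networks · Exact discretization · Strongly-polynomial algorithms · Approximation schemes · $P/NP$ boundary

## 1 Introduction

The standard pooling problem asks for the most profitable way to blend feeds into products when some material must pass through intermediate tanks [14]. It arises in refining, mining and water networks [9, 15]. It is strongly NP-hard with one pool [1] and with one quality [12]. The polynomial classes tabulated in [3, 15] have one input, one output or one pool [1–3, 13], or else give each pool a single incoming or a single outgoing arc [5, 12]. None allows many pools that both blend and split their flow. For such networks, a common approach restricts the pools to a finite grid of compositions, usually at some loss of profit [9, 16]. The general approximation guarantee of Dey and Gupte [5] is a factor equal to the number of outputs.

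The closest work to ours is by Baltean-Lugojan and Misener [2]. They keep one quality, drop feed availabilities and pool capacities, and distinguish *inputs*, which enter pools, from *directs*, which bypass them. They solve the one-pool case by finding stationary points of a piecewise rational function of the pool concentration. For one output, they show that two active pools can be placed at input concentrations. They regard the case of many pools and many outputs as NP-hard, because its stationarity conditions form a coupled polynomial system [2, Remark 4.6].

That coupling is present in a *complete* network, where every input feeds every pool, and every pool and direct feeds every output. Yet such a network has no topology in which to encode a combinatorial problem. Is it hard?

This paper shows that it is not, and finds what does cause hardness. Let $I,H,L,J$ be the numbers of inputs, directs, pools and outputs. For one quality and no feed or pool bounds, we prove the following.

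1. If all pools and directs reach all outputs, an explicit list of at most $I+2J$ concentrations per pool contains an optimum (Theorem 3.1).
2. Complete networks are solved in $O((I+H+J)^2(J+L))$ arithmetic operations. With arbitrary input-to-pool arcs, the bound is $2^L$ times a polynomial (Theorem 3.4).
3. Disconnecting some outputs of a complete network from the directs makes the problem NP-hard, even with fixed demands (Theorem 4.7).
4. If only direct arcs are missing, the profit lost to pooling has a fully polynomial approximation scheme. So does the profit itself when lower demand bounds are zero (Theorem 4.4).

To our knowledge, item 2 gives the first polynomial class with an unbounded number of pools that both blend and split.

The geometric view of pooling goes back at least to Greenberg [8]. Cost curves and two-source sparsity come from [2]. Moving a facility to an endpoint by concavity [10] and dynamic programming over consecutive facilities [11] are classical in location theory.

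Section 2 sets up the model. Section 3 treats outputs that share all their sources, and Section 4 treats identical pools with arbitrary direct arcs. Section 5 examines the remaining hypotheses, and Section 6 concludes.

## 2 The $p$-formulation and assumptions used

Table 1 lists the notation, which follows [2]. A feed with both roles is listed once as an input and once as a direct. All data are rational, and every pool has an input.

*Table 1: Notation*

| Type | Notation | Description |
|---|---|---|
| Indices | $i,q,l,j$ | Inputs, directs, pools, outputs |
| Sets | $T_X,T_Y,T_Z$ | Input–pool, pool–output and direct–output arcs |
| Variables | $x_{il},y_{lj},z_{qj}$ | Flows on these arcs |
| | $p_l,\ D_j$ | Pool concentration, output volume |
| Parameters | $C,\ \gamma$ | Concentration and unit cost of a feed |
| | $d_j$ | Unit revenue |
| | $[D_j^L,D_j^U]$ | Demand interval, $0\le D_j^L\le D_j^U<\infty$ |
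| | $[P_j^L,P_j^U]$ | Quality window, whose endpoints are the *limits* |

**Assumption 2.1** There is one quality, and there are no bounds on feed availability or pool capacity.

This is Assumption 2.2 of [2], except that demands need not be fixed. The problem is

$$
\begin{aligned}
\max_{x,y,z\ge0,\ p,\ D}\quad&\sum_j d_jD_j-\sum_{(i,l)\in T_X}\gamma_ix_{il}-\sum_{(q,j)\in T_Z}\gamma_qz_{qj}\\
\text{s.t.}\quad&\sum_i x_{il}=\sum_j y_{lj},\qquad \sum_iC_ix_{il}=p_l\sum_jy_{lj}&&\forall l\\
&D_j=\sum_ly_{lj}+\sum_qz_{qj}\in[D_j^L,D_j^U]&&\forall j\\
&P_j^LD_j\le\sum_lp_ly_{lj}+\sum_qC_qz_{qj}\le P_j^UD_j&&\forall j.
\end{aligned}\tag{P-2.1}
$$

Its optimal value is $f^*$. An arc set is *complete* if it contains all possible pairs, so $T_Z$ is complete when $H=0$. An output has *target* $P$ if its window is $\{P\}$.

**Definition 2.2** (*Cost curves, sources and blends*) Represent a material by the point $u=(C_u,\gamma_u)$.

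- The **cost curve** $g_l$ is the lower convex envelope of the inputs of pool $l$. Its domain is the interval spanned by their concentrations.
- Given $p\in\prod_l\operatorname{dom}g_l$, the **sources** of output $j$ are the directs connected to $j$ and the points $(p_l,g_l(p_l))$ of the pools connected to $j$.
- A **blend** for $j$ is a convex combination of its sources with concentration in its window. Let $c_j(p)$ be the least cost of a blend, or $\infty$ if none exists.

Put $\varphi_j(c)=\max\{D_j^L(d_j-c),\,D_j^U(d_j-c)\}$. Let $\varphi_j(\infty)$ be $0$ if $D_j^L=0$ and $-\infty$ otherwise. Each $\varphi_j$ is nonincreasing. For $C_u\ne C_v$, let $\kappa(u,v;P)$ be the height at $P$ of the line through $u$ and $v$.

**Lemma 2.3** (*Decomposition and sparsity; cf. [2, Theorems 3.2.9, 4.1, 5.2]*)

(i) $f^*=\max_pf(p)$, where $f(p)=\sum_j\varphi_j(c_j(p))$.

(ii) A finite $c_j(p)$ is attained either by one source in the window, or by two sources $u,v$ with $C_u<P<C_v$ blended to a limit $P\in\{P_j^L,P_j^U\}$. In the second case the cost is $\kappa(u,v;P)$.

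*Proof* (i) Material of concentration $p_l$ in pool $l$ costs at least $g_l(p_l)$ per unit, and any amount is available at that cost. The outputs are therefore independent once $p$ is fixed. An empty pool can be given any concentration in its domain. With $p$ so restricted, the feasible set is compact and the maximum is attained.

(ii) The blend proportions form a simplex intersected with a slab. Each vertex of this polytope is a vertex of the simplex, or a point where an edge of the simplex crosses the boundary of the slab. □

**Definition 2.4** (*Cells and frozen outputs*) Let $B_l$ consist of the concentrations of the inputs of pool $l$ and all limits in $\operatorname{dom}g_l$. A **cell** of pool $l$ is a closed interval between consecutive elements of $B_l$.

To **freeze** output $j$ at $p$, fix an optimal volume $D_j$ and a blend as in Lemma 2.3(ii), keeping its sources and its limit $P$. When pools move, the proportions of a two-source blend are adjusted to retain concentration $P$. An unserved output stays unserved.

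Suppose each pool either stays put or moves within a cell that has $p_l$ in its interior. No limit lies inside a cell. Hence a single source stays in its window, and two sources stay weakly on opposite sides of their limit. Frozen outputs thus remain feasible, and their total profit is a lower bound on $f$.

**Lemma 2.5** (*Concavity of a two-source blend*) Let $\lambda$ be affine, let $v$ lie on or above its graph, and let $C_v>P$. Then $t\mapsto\kappa((t,\lambda(t)),v;P)$ is concave for $t\le P$. The mirror statement holds for $C_v<P\le t$.

*Proof* The function equals
$$\lambda(P)+\big(\gamma_v-\lambda(C_v)\big)\Big(1-\frac{C_v-P}{C_v-t}\Big),$$
and $\gamma_v-\lambda(C_v)\ge0$. □

## 3 Instance I+H-L-J: Shared Sources

This section assumes that $T_Y$ and $T_Z$ are complete, while $T_X$ is arbitrary. Theorem 3.1 discretizes the pool concentrations without loss. Lemma 3.3 turns the discrete problem into a path problem, and Theorem 3.4 solves it.

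**Theorem 3.1** (*Exact discretization*) If $T_Y$ and $T_Z$ are complete and Problem P-2.1 is feasible, then it has an optimal solution with $p_l\in B_l$ for every pool $l$.

*Proof* Let $p$ be optimal, with $p_l$ interior to a cell $[a,b]$. It suffices to move $p_l$ to $a$ or $b$ without decreasing $f$ or moving another pool. Let $\lambda$ be the affine function that agrees with $g_l$ on $[a,b]$.

*Case 1: some other source $v$ lies strictly below $\lambda$.* By symmetry, assume $C_v\le p_l$. The mixture of $v$ and $(b,\lambda(b))$ with concentration $p_l$ costs at most $\lambda(p_l)$. Move the pool to $b$. Every output has access to $v$, so it can substitute this mixture for the old pool material. No $c_j$ increases.

*Case 2: all other sources lie on or above $\lambda$.* Freeze every output. As pool $l$ moves through $[a,b]$, the cost of each frozen blend is constant, affine or, by Lemma 2.5, concave. The frozen profit is therefore convex on $[a,b]$. It equals $f(p)$ at $p_l$, so it is at least $f(p)$ at one endpoint. □

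Say that two pools have the same *type* if they have the same inputs. Let there be $T$ types, with $L_t$ pools of type $t$. Write $g_t$ and $B_t$ for the data of that type.

**Definition 3.2** (*Marked chains*) The **candidates** are the directs and the points $(b,g_t(b))$ with $b\in B_t$, each labelled by its type $t$. Their number is at most
$$N=H+T(I+2J).$$
A **marked chain** is a sequence of candidates $v_1,\dots,v_m$ with strictly increasing concentrations, at most $L_t$ members of each type $t$, and one marked member $v_k$.

Let $h$ interpolate the chain linearly, with $h=\infty$ outside its range. Let $P_j$ be the point of the window of $j$ nearest to $C_{v_k}$. The **value** of the chain is $\sum_j\varphi_j(h(P_j))$.

**Lemma 3.3** The largest value of a marked chain is $f^*$.

*Proof* Given a chain, assign its labelled members to distinct pools of the right types. Then $c_j\le h(P_j)$ for each $j$, so its value is at most $f^*$.

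Conversely, take the solution of Theorem 3.1. The vertices of the lower convex envelope of its sources form a chain. Mark a cheapest vertex. Since $h$ is convex and is minimized at the mark, its minimum over the window of $j$ is attained at $P_j$. All outputs have the same sources, so $c_j=h(P_j)$ for every $j$. □

**Theorem 3.4** (*Strongly-polynomial time complexity*) If $T_Y$ and $T_Z$ are complete, Problem P-2.1 is solved exactly in
$$O\Big(N^2\Big(J+\prod_{t=1}^T(L_t+1)\Big)\Big)$$
arithmetic operations on rationals of polynomial size. In particular:

(i) complete networks take $O((I+H+J)^2(J+L))$ operations;

(ii) the algorithm is strongly polynomial for any fixed number of pool types;

(iii) for arbitrary $T_X$, it takes $O(N^2(J+2^L))$ operations.

*Proof* The value of a marked chain is the sum of the following terms, in which each output appears exactly once.

| Part of the chain | Outputs counted | Term for output $j$ |
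|---|---|---|
| First member | $P_j^U<C_{v_1}$ | $\varphi_j(\infty)$ |
| Step $u\to v$ before the mark | $C_u\le P_j^U<C_v$ | $\varphi_j(\kappa(u,v;P_j^U))$ |
| Mark | $P_j^L\le C_{v_k}\le P_j^U$ | $\varphi_j(\gamma_{v_k})$ |
| Step $u\to v$ after the mark | $C_u<P_j^L\le C_v$ | $\varphi_j(\kappa(u,v;P_j^L))$ |
| Last member | $C_{v_m}<P_j^L$ | $\varphi_j(\infty)$ |

The candidates, and these sums for all candidates and pairs, are computed in $O(N^2J)$ operations.

A best chain is then a longest path in an acyclic graph. A state records the current candidate, whether the mark has been placed, and the number of pools of each type used so far. There are at most $2N\prod_t(L_t+1)$ states, each with $O(N)$ successors.

Every finite path length is a sum of at most $J$ rational expressions of fixed size in the data, so it has polynomial encoding length. Lemma 2.3 recovers the flows. Statements (i)–(iii) follow from $\prod_t(L_t+1)\le\min\{(L+1)^T,2^L\}$. □

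**Remark 3.5** (*Haverly's instances*) The networks in [14] are complete, with input concentrations $1,3$ and upper limits $1.5,2.5$. Four evaluations therefore suffice, and the root finding of [2, Theorem 4.4] is not needed. In the first instance, $p=1,\ 1.5,\ 2.5,\ 3$ give profits $400,\ 300,\ 50,\ 100$.

**Remark 3.6** (*One missing arc*) Take one pool with inputs $(1,3)$ and $(2,4)$, one direct $(0,0)$, and two outputs with demand fixed at $1$. The first has window $[1,2]$ and no access to the direct. The second has target $1$ and full access. The total cost is $3+p+2/p$, whose only minimizer is $p=\sqrt2$. Theorem 3.1 can thus fail when a single direct arc is deleted.

## 4 Instance I+H-L-J: Identical Pools, Arbitrary Directs

This section assumes that $T_X$ and $T_Y$ are complete and that the instance is feasible, while $T_Z$ is arbitrary. All pools have the same curve $g$ and the same set $B$. Only the set $S$ of pool concentrations matters, so we also write $c_j(S)$ and $f(S)$. Section 4.1 gives an approximation scheme, and Section 4.2 proves that exact solution is NP-hard.

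### 4.1 Approximation Scheme

**Definition 4.1** (*Blending bound and ideal concentrations*) A **free blend** for $j$ is a mixture of inputs and of the directs connected to $j$, with concentration in the window of $j$. Let $c_j^\infty$ be the least cost of a free blend, and put $f^\infty=\sum_j\varphi_j(c_j^\infty)$. The **pooling loss** of $S$ is $f^\infty-f(S)\ge0$.

Fix a cheapest free blend for $j$. The **ideal concentration** $\pi_j$ is the concentration of its input portion. If there is no free blend, or the fixed one uses no input, choose $\pi_j$ arbitrarily.

**Lemma 4.2** (*Each output needs only two neighbouring pools*) Let $a<\pi_j\le b$ be consecutive elements of $S\cup\{\pm\infty\}$. Then $c_j(S)=c_j(\{a,b\})$, where infinite elements are ignored.

*Proof* If $\pi_j$ was chosen arbitrarily, both sides equal $c_j^\infty$. Otherwise it suffices to convert a cheapest blend for $S$ that uses some pool. Let $\bar p$ be the mean concentration of its pool portion.

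If $a<\bar p<b$, then $a$ and $b$ are finite. By convexity of $g$, every pool lies on or above the line through the pools at $a$ and $b$. These two pools can therefore replace the pool portion at no extra cost.

If $\bar p\ge b$, mix the blend with the fixed free blend so that the combined pool and input portion has concentration $b$. This is possible because $\pi_j\le b$. The mixture lies in the window and costs at most $c_j(S)$. Its combined portion is made of inputs, so it costs at least $g(b)$ per unit. Replace that portion by the pool at $b$. The case $\bar p\le a$ is symmetric. □

For $S=\{p_1<\dots<p_k\}$, put $p_0=-\infty$ and $p_{k+1}=\infty$. Lemma 4.2 gives

$$f(S)=\sum_{l=0}^{k}\ \sum_{j:\ p_l<\pi_j\le p_{l+1}}\varphi_j\big(c_j(\{p_l,p_{l+1}\})\big).\tag{1}$$

The best set of at most $L$ points of a finite grid is therefore given by a longest path with at most $L+1$ arcs in an acyclic graph.

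To choose the grid, fix $\varepsilon\in(0,1]$ and put $M=\lceil1/\varepsilon\rceil$. Let $\rho$ be the least positive distance between a direct concentration and a limit. Define
$$G=B\cup\Big(\operatorname{dom}g\cap\big\{C_q\pm\rho\,2^k(1+t/M):\ q\text{ a direct},\ k\in\mathbb Z_{\ge0},\ t=0,\dots,M\big\}\Big).$$
If no such distance exists, put $G=B$. The size of $G$ is polynomial in the input length and $1/\varepsilon$.

**Lemma 4.3** (*Rounding*) Some $\tilde p\in G^L$ satisfies $f^\infty-f(\tilde p)\le(1+\varepsilon)(f^\infty-f^*)$.

*Proof* Freeze the outputs at an optimal $p$. Round each $p_l\notin G$ independently to one of its two neighbours in $G$, so that $\mathbb E\,\tilde p_l=p_l$. Let $\Lambda_j$ be $\varphi_j(c_j^\infty)$ minus the frozen profit of $j$. Frozen outputs stay feasible, so $\Lambda_j\ge0$ throughout the rounding intervals. It suffices to prove $\mathbb E\,\Lambda_j(\tilde p)\le(1+\varepsilon)\Lambda_j(p)$ for each $j$.

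If the blend uses no moving pool, or uses one pool alone, then $\Lambda_j$ is affine and its expectation is unchanged.

If it uses two pools, round them one at a time. Each lies on or above every affine piece of $g$, so Lemma 2.5 and Jensen's inequality show that the expected cost does not increase. If the first pool lands on the limit $P$, it serves the output alone, and the second rounding has no effect.

Finally, suppose it uses a moving pool $l$ and a direct $q$. On the rounding interval, the unit cost at pool concentration $t$ is
$$\frac{g(t)(P-C_q)+\gamma_q(t-P)}{t-C_q}.$$
Hence $\Lambda_j=\nu(t)/|t-C_q|$, with $\nu$ affine and nonnegative. The interval is at distance at least $|P-C_q|\ge\rho$ from $C_q$. By the choice of $G$, the denominator varies on it by a factor of at most $1+\varepsilon$. Since $\mathbb E\,\nu(\tilde p_l)=\nu(p_l)$, the claim follows. □

**Theorem 4.4** (*Fully polynomial approximation*) Let Problem P-2.1 be feasible, with $T_X$ and $T_Y$ complete. A solution whose pooling loss is at most $1+\varepsilon$ times the minimum can be found deterministically, in time polynomial in the input length and $1/\varepsilon$. If all $D_j^L=0$, a solution with profit at least $(1-\varepsilon)f^*$ can also be found in such time.

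*Proof* Maximize Eq. (1) over subsets of $G$ with at most $L$ points, and apply Lemma 4.3.

If all $D_j^L=0$, a pool at $\pi_j$ earns $\varphi_j(c_j^\infty)$ from output $j$, and the other outputs can be left unserved. Thus $f^\infty\le Jf^*$, as in [5]. Accuracy $\varepsilon/J$ in the first statement then gives profit at least $f^*-\varepsilon f^\infty/J\ge(1-\varepsilon)f^*$. □

### 4.2 NP-Hardness with All-or-None Directs

We reduce from PARTITION [7]: given positive integers $a_1,\dots,a_n$ with $n\ge2$ and sum $A$, decide whether some signed sum $\sum_k\pm a_k$ is zero.

The construction holds one pool near each of the integers $0,\dots,m$, where $m=2n-1$. Every second gap between consecutive pools prefers to stretch or shrink in proportion to some $a_k$. The other gaps prefer length one, and the total length is fixed.

Put
$$\tau=\frac1{10^4n^2A^3},\qquad\delta=\tau A,\qquad\eta=\delta^3,\qquad\lambda_i(C)=C^2-(C-i)^2 .$$
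Thus $\lambda_i$ is the tangent to the parabola $\gamma=C^2$ at $i$. For $0\le i<m$, put
$$(w_i,s_i,\sigma_i)=\begin{cases}(1,\ \tau a_{1+i/2},\ -1)&i\text{ even},\\(3,\ 0,\ +1)&i\text{ odd}.\end{cases}$$

There are $m+1$ pools, and $T_X$ and $T_Y$ are complete. The feeds are:

- inputs $(0,0)$, $(m,m^2)$, and $(i\pm\delta,\lambda_i(i\pm\delta))$ for $0<i<m$;
- directs $q_i=\big(i+\sigma_i/4,\ \lambda_i(i+\sigma_i/4)-\eta\big)$ for $0<i<m$;
- directs $r_i=\big(i+\tfrac12,\ i^2+i+\tfrac12\big)$ for even $i$ with $0\le i<m$.

The outputs have zero revenue and fixed demands, as follows.

| Output | Target $P$ | Demand | Directs | Reference unit cost |
|---|---|---|---|---|
| Two ends | $0$ and $m$ | $1$ | none | $P^2$ |
| Link $i$, $0\le i<m$ | $i+\frac12$ | $2w_i+4s_i$ | none | $P^2+\frac14$ |
| Switch $i$, $0\le i<m$, $i$ even | $i+\frac12$ | $8s_i$ | all | $P^2+\frac14$ |
| Anchor $i$, $0<i<m$ | $i+\sigma_i/8$ | $1/\eta$ | all | $\lambda_i(P)-\eta/2$ |

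The *excess* of an output is its demand times the difference between its unit cost and its reference unit cost. The total excess $E(p)$ equals $-f(p)$ up to a known constant.

All inputs lie on the graph of the convex function $\max_{0\le i\le m}\lambda_i$, and on or above $C^2-\delta^2$. Hence

$$g\ge\max_i\lambda_i,\qquad g(C)\ge C^2-\delta^2,\qquad g=\lambda_i\ \text{ on }[i-\delta,i+\delta]\quad(0<i<m).\tag{2}$$

Every source $(C,\gamma)$ satisfies

$$\gamma\ge C^2-\tfrac1{15},\qquad\text{and so}\qquad\gamma-\lambda_i(C)\ge\tfrac13|C-i|\quad\text{if }|C-i|\ge\tfrac12.\tag{3}$$

**Lemma 4.5** (*Pools stay near the integers*) If $E(p)\le0$, the pools can be numbered $0,\dots,m$ so that $p_i=i+e_i$, with $e_0=e_m=0$ and all $|e_i|\le2\delta$.

*Proof* The end outputs require pools at $0$ and $m$, and have excess zero. By Eq. (3) and Jensen's inequality, links and switches have excess at least $-\frac13$ per unit. Their total demand is at most $6m$.

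By Eqs. (2)–(3), every source except $q_i$ lies on or above $\lambda_i$. Anchor $i$ therefore has excess at least $-\frac12$.

Suppose that no pool is within $2\delta$ of some integer $i$ with $0<i<m$. Then every source except $q_i$ lies at least $3\delta^2$ above $\lambda_i$. These sources form at least a fraction $1/(8m)$ of the blend for anchor $i$, because $q_i$ misses the target by $\frac18$ and all concentrations lie in $[0,m]$. Thus
$$E(p)\ge\frac{3\delta^2}{8m\eta}-3m=\frac3{8m\delta}-3m>0,$$
a contradiction. Each of the $m+1$ integers therefore has its own pool. □

For displacements $e$ as in Lemma 4.5, put $\Delta_i=e_{i+1}-e_i$ and $u_i=(i+e_i,\lambda_i(i+e_i))$. Let $E_0(e)$ be the total excess when pool $i$ is replaced by the point $u_i$, for every $i$. These points also satisfy Eq. (3). By Eq. (2), $E_0(e)\le E(p)$, with equality if all $|e_i|\le\delta$.

**Lemma 4.6** (*Local form of the cost*) If $e_0=e_m=0$ and all $|e_i|\le2\delta$, then
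$$\Big|E_0(e)-\sum_{i=0}^{m-1}w_i\big(|\Delta_i|-s_i\big)^2+\sum_{i=0}^{m-1}s_i^2\Big|<\frac{\tau^2}{5m}.$$

*Proof* We first find the cheapest blend for each output.

*Links.* The points $u_0,\dots,u_m$ lie on the graph of a convex function, so link $i$ uses $u_i$ and $u_{i+1}$. Put $\alpha=\frac12-e_i$ and $\beta=\frac12+e_{i+1}$. These two points have heights $0$ and $2\beta$ above $\lambda_i$. The unit excess is therefore $\chi_i=2\alpha\beta/(\alpha+\beta)-\frac12$, that is,

$$2\chi_i=\Delta_i-\frac{(e_i+e_{i+1})^2}{1+\Delta_i}.\tag{4}$$

*Switches.* Every source other than $u_i,u_{i+1},r_i$ has concentration at some distance $\zeta\ge\frac34$ from $i+\frac12$. By Eq. (3), it lies at least $\zeta^2-\frac13$ above the line through $(i,i^2)$ and $(i+1,(i+1)^2)$.

The points $u_i$ and $u_{i+1}$ have heights $-e_i$ and $e_{i+1}$ above that line. At distance $\zeta$, the line through them has height at most $2\delta+5\delta\zeta<\zeta^2-\frac13$. So $r_i$ is the only source that can lie below it. Since $r_i$ has the target concentration and the reference cost, the unit excess of switch $i$ is $\min\{\chi_i,0\}$.

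*Anchors.* Every source other than $u_i,q_i$ has $|C-i|\ge\frac12$. At such $C$, the line through $u_i$ and $q_i$ is within $6\eta|C-i|$ of $\lambda_i$. By Eq. (3), no source lies below this line, so anchor $i$ uses $u_i$ and $q_i$. With $t_i=\sigma_ie_i$, the share of $u_i$ is $1/(2-8t_i)$. The excess is this share minus $\frac12$, which is $2t_i/(1-4t_i)$.

Summing, and using $4\chi+8\min\{\chi,0\}=-4|\chi|$, gives

$$E_0(e)=\sum_{i=0}^{m-1}\big(2w_i\chi_i-4s_i|\chi_i|\big)+\sum_{i=1}^{m-1}\frac{2t_i}{1-4t_i}.\tag{5}$$

We have $|e_i|\le2\delta$ and $s_i\le\delta<10^{-5}$. Together with Eq. (4), these give
$$
\begin{aligned}
\big|2\chi_i-(\Delta_i+\Delta_i^2-2e_i^2-2e_{i+1}^2)\big|&\le65\delta^3,\\
\big|4s_i|\chi_i|-2s_i|\Delta_i|\big|&\le34\delta^3,\\
\big|2t_i/(1-4t_i)-(2t_i+8t_i^2)\big|&\le260\delta^3.
\end{aligned}
$$
Since $w_{i-1}-w_i=-2\sigma_i$ and $w_{i-1}+w_i=4$,
$$\sum_{i=0}^{m-1}w_i\big(\Delta_i-2e_i^2-2e_{i+1}^2\big)=-\sum_{i=1}^{m-1}\big(2t_i+8t_i^2\big).$$
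This cancels the anchor terms. What remains of Eq. (5) is $\sum_i(w_i\Delta_i^2-2s_i|\Delta_i|)$, with error at most
$$500m\delta^3=\frac{m\tau^2}{20n^2}<\frac{\tau^2}{5m}.$$
As $w_i=1$ whenever $s_i\ne0$, completing the squares finishes the proof. □

**Theorem 4.7** (*Two classes of outputs suffice for hardness*) Problem P-2.1 is NP-hard even if $T_X$ and $T_Y$ are complete, demands are fixed, and each output is connected to all directs or to none.

*Proof* The construction has polynomial size. Put $E^*=\tau^2/(2m)-\sum_is_i^2<0$. We claim that $\min_pE(p)\le E^*$ exactly when a zero signed sum exists.

Given such a sum, set $e_0=0$ and $\Delta_i=\pm s_i$ with the corresponding signs. Then $e_m=0$ and all $|e_i|\le\tau A=\delta$. Lemma 4.6 gives $E(p)=E_0(e)<E^*$.

Suppose instead that no such sum exists and $E(p)\le E^*$. Apply Lemma 4.5 and write $\Delta_i=\theta_i|\Delta_i|$ with $\theta_i=\pm1$. Since $\sum_i\Delta_i=0$,
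$$\sum_i\big||\Delta_i|-s_i\big|\ge\Big|\sum_i\theta_is_i\Big|\ge\tau .$$
Cauchy–Schwarz gives $\sum_iw_i(|\Delta_i|-s_i)^2\ge\tau^2/m$. By Lemma 4.6, $E(p)\ge E_0(e)>E^*$, a contradiction. □

## 5 The $P/NP$ Boundary around Complete Networks

Theorem 3.4(i) has six hypotheses: three complete arc sets, no pool capacities, no availability bounds, and one quality. Theorem 4.7 shows that completeness of $T_Z$ cannot be dropped unless $P=NP$. The same holds for the other five.

**Theorem 5.1** Start from complete networks under Assumption 2.1, with demand intervals and with $L$ part of the input. Each of the following changes, made alone, gives an NP-hard problem:

(i) allowing arbitrary $T_X$;

(ii) allowing arbitrary $T_Y$;

(iii) allowing pool capacities;

(iv) allowing upper bounds on feed availability;

(v) allowing two qualities.

*Proof* See Appendix A. □

Items (ii) and (iii) are elementary and are included for completeness. They are close to the satisfiability and two-bin packing reductions of Haugland [12]. Item (i) shows that Theorem 3.4(iii) cannot be made polynomial in $L$ unless $P=NP$.

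## 6 Concluding remarks

With one quality and no feed or pool bounds, coupling many pools through many outputs is not in itself a source of hardness. When outputs share all sources, a pool inside a cell can always be moved to an endpoint without loss. Either one direction suits every output, or the frozen profit is convex. A grid read off the data is then exact, and complete networks are solved by a longest path computation.

When outputs see different directs, their preferences can balance inside a cell, and a chain of such balances encodes PARTITION. We leave open whether the approximation scheme of Theorem 4.4 extends to complete networks with availability bounds.

## A Omitted Proofs

The problems used in parts (i)–(iv) are NP-complete [7]. Those four constructions have no directs.

**Proof of Theorem 5.1(i):**

Take an instance of EXACT COVER BY 3-SETS with $3n$ elements and $M$ triples, in which every element occurs. Put $\mu=1/(30M)$ and create one pool per element.

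Triple $k$ has three inputs, with concentrations $C=3k-1,\,3k,\,3k+1$ and costs $C^2$. They correspond to its three elements, and each feeds only the pool of its element. The triple also has two outputs, with targets $P=3k\pm\frac12$, demands in $[0,1]$ and revenues $P^2+\frac14+\mu$.

The line through the two inputs adjacent to a target $P$ has height $P^2+\frac14$ there. All other inputs lie at least $2$ above it. An output therefore earns at most $\mu$. If it earns a positive amount, the other inputs form less than a fraction $\mu$ of it.

In that case the shares $\alpha,\beta$ of the adjacent inputs satisfy $\alpha+\beta>1-\mu$ and $|\alpha-\beta|/2\le3M\mu=\frac1{10}$. Both shares exceed $\frac13$. The two inputs belong to different pools, so each forms more than half of its pool.

Call an input *selected* if it forms more than half of its pool. Each pool selects at most one input. A triple with $t$ selected inputs has at most $2t/3$ profitable outputs, with equality only if $t\in\{0,3\}$. Profit at least $2n\mu$ thus requires $n$ fully selected triples, which form an exact cover. Conversely, an exact cover earns $2n\mu$ with pure pools. □

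**Proof of Theorem 5.1(ii):**

Take a 3-SAT formula in which each clause is all-positive or all-negative. Use two inputs, of concentrations $0$ and $1$, and one pool per variable. Each clause is an output with demand $1$, connected to the pools of its variables. Its target is $1$ if the clause is positive and $0$ otherwise. It can be served exactly when one of its pools has the target concentration. The instance is therefore feasible exactly when the formula is satisfiable. □

**Proof of Theorem 5.1(iii):**

Given a PARTITION instance, use inputs of concentrations $0$ and $1$ and pools of capacities $a_1,\dots,a_n$. Two outputs have targets $0$ and $1$, each with demand $A/2$. No pool can serve both, so feasibility is equivalent to the existence of a partition. □

**Proof of Theorem 5.1(iv):**

SUBSET PRODUCT asks whether a subfamily of the positive integers $a_1,\dots,a_n$ has product $b$. Put $m=2n-1$, and let $\psi$ interpolate $C^2$ linearly between consecutive integers. Use $m$ pools. For $k=1,\dots,m$, create:

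- inputs at concentrations $k-\frac12$ and $k$, with costs given by $\psi$ and availabilities $2$ and $b-1$, respectively;
- for each $r\in R_k$, an output with target $P=k-1+\frac r{1+r}$, revenue $\psi(P)+1$ and demand in $[0,2b]$.

Here $R_k=\{1,a_{(k+1)/2}\}$ for odd $k$, and $R_k=\{1\}$ for even $k$.

By convexity, a unit of product with target in $(k-1,k)$ earns at most $1$. Equality holds exactly when it uses only inputs in $[k-1,k]$. The profit therefore reaches the total availability $m(b+1)$ exactly when all inputs are exhausted and every unit earns $1$.

In that case, a pool containing input $k-\frac12$ contains only inputs in $[k-1,k]$. There are $m$ pools, so there is exactly one for each $k$. Let it draw $\alpha_k$ from input $k-1$ and $\beta_k$ from input $k$. Then
$$\alpha_1=0,\qquad\beta_k+\alpha_{k+1}=b-1\quad(k<m),\qquad\beta_m=b-1 .$$
Its concentration is $k-1+(\beta_k+1)/(\alpha_k+\beta_k+2)$. No other pool serves the outputs in $(k-1,k)$, so this concentration must be a target. Equivalently,
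$$r_k:=\frac{\beta_k+1}{\alpha_k+1}\in R_k .$$
For even $k$ this forces $\alpha_{k+1}=\beta_{k-1}$. Hence $b=\beta_m+1=\prod_{k\text{ odd}}r_k$.

Conversely, take ratios $r_k\in R_k$ with product $b$. Their partial products lie in $[1,b]$, so the same equations define flows $\alpha_k,\beta_k\in[0,b-1]$. These flows are feasible and earn $m(b+1)$. □

**Proof of Theorem 5.1(v):**

Encoding planar vertex cover in the faces of a convex surface follows the spirit of Das and Goodrich [4]. VERTEX COVER is NP-complete on planar graphs of maximum degree three [6]. Such a graph has a crossing-free drawing along the lines of an integer grid of polynomial size, computable in polynomial time [17].

Subdivide every edge at all its grid points. Where needed, add the midpoint of one unit segment, so that each original edge gains an even number of vertices. Each added pair raises the minimum cover size by exactly one. It is therefore NP-hard to decide whether the resulting graph has a vertex cover of size at most $L$.

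Use $L$ pools. Each vertex $w\in\mathbb R^2$ is an input with quality vector $w$ and cost $\|w\|^2$. For an edge $e=uv$, define the affine function
$$\lambda_e(\xi)=\|\xi\|^2-(\xi-u)\cdot(\xi-v).$$
No other vertex lies in the closed disc with diameter $uv$, and all coordinates are multiples of $\frac12$. So $u$ and $v$ lie on $\lambda_e$, while every other input lies at least $\frac14$ above it.

Let $c_e$ be the midpoint of $e$ and $\nu_e$ a unit normal to $e$. Let the integer $R$ bound the diameter of the drawing, and put $\theta=1/(64R)$. For each edge, add two directs with quality vectors
$$q_e^\pm=c_e+\theta\nu_e\pm\theta(v-u)/2$$
and costs $\lambda_e(q_e^\pm)$. Add also an output with demand $1$, zero revenue and target
$$o_e=c_e+\frac{\theta}{1+\theta}\nu_e=\frac{\theta u+q_e^+}{1+\theta}=\frac{\theta v+q_e^-}{1+\theta}.$$
All three arc sets are complete.

For $e'\ne e$, the function $\lambda_{e'}-\lambda_e$ is at least $\frac18$ at $c_{e'}$, and its gradient has norm at most $2R$. Since $\|q_{e'}^\pm-c_{e'}\|\le2\theta$, the directs of $e'$ lie strictly above $\lambda_e$. Output $e$ therefore costs at least $\lambda_e(o_e)$, with equality exactly when it uses only the feeds $u,v,q_e^\pm$.

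The point $o_e$ is not on the segment $q_e^+q_e^-$. Equality thus requires a nonempty pool containing no input other than $u$ and $v$. If the total cost is $\sum_e\lambda_e(o_e)$, choosing one input from each nonempty pool gives a vertex cover of size at most $L$. Conversely, pure pools at the vertices of such a cover attain this cost. □
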